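\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{techlemma}{Technical Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tW}{\widetilde{\mathcal{W}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vre}{v_{\mathrm{explore}}}
\newcommand{\vit}{v_{\mathrm{exploit}}}

\title{A Short Analysis of Explicit Explore-Exploit\\ in Continuous State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Henaff's sample complexity theorem for DREEM, a reinforcement learning algorithm which explores where its candidate models disagree. The number of exploration rounds is bounded by expanding a single determinant, with no ellipsoids, potential function or matrix factorization. The only outside results used are the inequalities of Hadamard and Hoeffding. The elimination threshold, the bound on the number of rounds and the sample complexity are those of the original theorem, and its norm condition on the factors of the misfit matrices is no longer needed.
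\end{abstract}

\section{Introduction}

Why does an agent which explores by discarding wrong models finish after only a few rounds? In a tabular Markov Decision Process (MDP) one can count the states that remain unknown, as in the analysis of the $E^3$ algorithm \cite{KS}. For large or continuous state spaces, Henaff \cite{H} introduced an $E^3$-style algorithm called DREEM and showed that the rank of a matrix of model errors can take the place of the number of states. That proof factors the matrix, encloses the surviving models in minimum volume ellipsoids, and imports a lemma on the volume left when an ellipsoid is cut by a slab. Later arguments for related problems replace the ellipsoids by a sequence of Gram matrices, but they still factor the matrix and follow a potential from one round to the next.

Here we prove Theorem 1 of \cite{H} directly from the entries of the matrix. Each exploration round supplies a policy and a model whose error under that policy is large. The same model passed all earlier tests, so its errors under the earlier policies are small. The matrix of these errors is therefore nearly triangular, with a large diagonal. If it were exactly triangular, its size would equal its rank. Rescaling it and computing one determinant in two ways shows that the small entries cost only a logarithmic factor. The rest of the proof is a one-step simulation inequality and a union bound.

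\section{Algorithm}

The setting is that of \cite{H}. An episodic MDP has state space $\cS$, finite action set $\cA$, horizon $H$, a known reward function $R^\star:\cS\to[0,1]$ and an unknown transition model $M^\star$. The agent is given a finite class $\cM$ of transition models and a finite class $\Pi$ of Markov policies, which may be randomized and depend on time. The initial state $s_0$ has the same distribution in all models.

We write $P_M(\cdot|s,a)$ for the transitions of $M$, $P_M^{\pi,h}$ for the law of $s_h$ when $\pi$ is run in $M$, and $U$ for the uniform distribution on $\cA$. As in the proofs of \cite{H}, total variation is normalized as $\|P-Q\|=\sum_s|P(s)-Q(s)|$. When $\cS$ is continuous (a standard Borel space), sums over states stand for integrals of densities with respect to a dominating measure.

Algorithm \ref{alg} keeps a set $\cM_t$ of surviving models. It explores for as long as some policy makes two of them disagree, and then plans in any survivor. Its two objectives are
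\[
\vre(\pi,\cM_t)=\max_{M,M'\in\cM_t}\sum_{h=1}^H\cD(\pi,M,M',h),
\qquad
\vit(\pi,M)=\sum_{h=1}^H\EE_{s\sim P_M^{\pi,h}}[R^\star(s)].
\]
The disagreement $\cD$ and the empirical misfit $\tW$ are introduced in the next section. The true value of $\pi$ is $v_\pi=\vit(\pi,M^\star)$, and $\pi^\star$ denotes an optimal policy.

\begin{algorithm}[ht]
\caption{DREEM$(\cM,\Pi,n,\epsilon,\phi)$, combining Algorithms 1 and 2 of \cite{H}}
\label{alg}
\begin{algorithmic}[1]
\STATE $\cM_1\leftarrow\cM$
\FOR{$t=1,2,\dots$}
\STATE Let $\pi_t$ maximize $\vre(\cdot,\cM_t)$ over $\Pi$
\IF{$\vre(\pi_t,\cM_t)>\epsilon/|\cA|$}
\STATE (Explore) Gather $n$ trajectories with $\pi_t$ and compute $\tW$ from them
\STATE $\cM_{t+1}\leftarrow\{M\in\cM_t:\tW(\pi_t,M,h)\le\phi\text{ for every }h\le H\}$
\ELSE
\STATE (Exploit) Take any $\tilde M\in\cM_t$ and return a maximizer $\hat\pi$ of $\vit(\cdot,\tilde M)$ over $\Pi$
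\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Sample Complexity Analysis}

This section states three lemmas and the theorem. They are proved in full in Appendices \ref{app:misfit} and \ref{app:main}.

\subsection{Algorithm Instantiation}
\label{sec:inst}

The two measures of error used in \cite{H} both follow $\pi$ up to the state $s_{h-1}$ and then take one uniform action.

\begin{definition}[Disagreement and Misfit]
For a policy $\pi$, models $M,M'$ and $1\le h\le H$, let
\begin{align*}
\cD(\pi,M,M',h)&=\frac1{|\cA|}\sum_{s,a,s'}\Big|P_M^{\pi,h-1}(s)P_M(s'|s,a)-P_{M'}^{\pi,h-1}(s)P_{M'}(s'|s,a)\Big|,\\
\cW(\pi,M,h)&=\EE_{s\sim P_{M^\star}^{\pi,h-1},\,a\sim U}\big\|P_M(\cdot|s,a)-P_{M^\star}(\cdot|s,a)\big\|.
\end{align*}
\end{definition}

We keep the two standing assumptions of \cite{H}.

\medskip
\noindent\textbf{Assumption 1.} $M^\star\in\cM$ and $\pi^\star\in\Pi$.

\noindent\textbf{Assumption 2.} Both maximizations over $\Pi$ are exact.
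\medskip

We also keep its sampling convention (see Technical Lemma 2 and the proof of Theorem 1 there). The data gathered with a policy $\pi$ provide, for each $h$, $n$ fresh independent triples
\begin{equation}\label{eq:triple}
s\sim P_{M^\star}^{\pi,h-1},\qquad a\sim U,\qquad s'\sim P_{M^\star}(\cdot|s,a),
\end{equation}
and are counted as $n$ trajectories. The estimate $\tW(\pi,M,h)$ is formed from these triples as described in Appendix \ref{app:misfit}. If each triple were instead charged as a separate episode, the count would grow by a factor of $H$, both here and in \cite{H}. Appendix \ref{app:episodes} shows that a small change in data collection removes this factor, so the stated sample complexity is attained under that stricter accounting as well.

\subsection{Structural Complexity Measure}

\begin{definition}[Misfit Matrices]
For each $h\le H$, $A_h$ is the $|\Pi|\times|\cM|$ matrix with entries $\cW(\pi,M,h)$. We fix an integer $d\ge1$ and a number $\beta>0$ such that every $A_h$ has rank at most $d$ and entries at most $\beta$.
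\end{definition}

Rank has its ordinary meaning here. In \cite{H}, each $A_h$ must have a factorization $A_h(\pi,M)=\langle x_\pi,y_M\rangle$ in $\mathbb{R}^d$ with $\|x_\pi\|_2\|y_M\|_2\le\beta$. This implies our condition with the same $d$ and $\beta$. Since $\cW\le2$, our condition also always allows $\beta=2$.

\subsection{Sample Complexity}

The first lemma says that misfit controls disagreement with the true model, and that disagreement in turn controls the error in the distribution of states.

\begin{lemma}[Simulation]\label{lem:sim}
For all $\pi$, $M$ and $h$,
\[
\cD(\pi,M,M^\star,h)\le|\cA|\sum_{k=1}^h\cW(\pi,M,k)
\qquad\text{and}\qquad
\big\|P_M^{\pi,h}-P_{M^\star}^{\pi,h}\big\|\le|\cA|\,\cD(\pi,M,M^\star,h).
\]
\end{lemma}

Each of these inequalities handles one branch of the algorithm.

\begin{lemma}[Explore or Exploit]\label{lem:ee}
Suppose $M^\star\in\cM_t$. If round $t$ explores, then some $M_t\in\cM_t$ and $h_t\le H$ satisfy $\cW(\pi_t,M_t,h_t)>\frac{\epsilon}{2H^2|\cA|^2}$. If round $t$ exploits, then $v_{\hat\pi}\ge v_{\pi^\star}-\epsilon$.
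\end{lemma}

The rounds that share a time step $h_t=h$ pick out a nearly triangular submatrix of $A_h$. The next lemma limits its size.

\begin{lemma}[Nearly Triangular Matrices]\label{lem:tri}
Let $B$ be a real $m\times m$ matrix of rank at most $d$ with
\[
B_{jj}\ge6\sqrt d\ \text{ for all }j,\qquad |B_{ij}|\le1\ \text{ for }i<j,\qquad |B_{ij}|\le K\ \text{ for all }i,j.
\]
Then $m\le d\log K/\log(5/3)$.
\end{lemma}

The idea is to subtract the part above the diagonal, which leaves a triangular matrix with a large determinant. When this determinant is expanded column by column, every nonzero term takes all but at most $d$ of its columns from the small part that was subtracted. A preliminary rescaling gives those columns length at most $\sqrt d$, however large $m$ is. Adding Hoeffding's inequality, we obtain Theorem 1 of \cite{H}.

\begin{theorem}\label{thm}
Let Assumptions 1 and 2 hold and let $\epsilon,\delta\in(0,1]$. Put
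\[
\phi=\frac{\epsilon}{24H^2|\cA|^2\sqrt d},\qquad T=\frac{Hd\log(\beta/(2\phi))}{\log(5/3)},
\]
and run Algorithm \ref{alg} with $n\ge24\phi^{-2}\log(T|\cM||\Pi|/\delta)$. With probability at least $1-\delta$, it explores for at most $T$ rounds and returns a policy with $v_{\hat\pi}\ge v_{\pi^\star}-\epsilon$. Thus $n=\Theta(H^4|\cA|^4d\log(T|\cM||\Pi|/\delta)/\epsilon^2)$ suffices, and the total number of trajectories is then at most
\[
nT=\tilde O\Big(\frac{H^5d^2|\cA|^4}{\epsilon^2}\log\frac{T|\cM||\Pi|}{\delta}\Big).
\]
\end{theorem}

If $\beta\le12\sqrt d\,\phi$, then by Lemma \ref{lem:ee} the first round returns an $\epsilon$-optimal policy without using any data. The formulas for $T$ and $n$ are therefore needed only when $\beta>12\sqrt d\,\phi$, which we assume from now on. In particular $T\ge2H$.

\section{Related Work}

The algorithm, the theorem and the division into explore and exploit cases are from \cite{H}. Lemma \ref{lem:sim} is a form of the simulation lemma of \cite{KS}. Estimating misfit with test functions comes from \cite{Sun}, and the sign functions in Appendix \ref{app:misfit} are the classical Scheff\'e tests \cite{DL}.

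The bound on the number of rounds in \cite{H} follows the volumetric argument of \cite{Jiang,Sun}, which rests on Todd's study of minimum volume ellipsoids \cite{Todd}. Simpler analyses of related algorithms use the elliptical potential lemma \cite{Du} or the eluder dimension \cite{RV,Jin}. These give all earlier rounds equal weight. Applied in the usual way to Lemma \ref{lem:tri}, they ask for a diagonal of order $\sqrt{d\log K}$ rather than $\sqrt d$, and hence for a smaller $\phi$ than the one in Theorem \ref{thm}.

The closest work is Milo's rank bound for perturbed triangular matrices \cite{Milo}, which improves a lemma of \cite{IMOR}. The statement of Lemma \ref{lem:tri} is not new: it follows, with a better constant, from inequality (3) of \cite{Milo}, which could equally be used to remove the norm condition. Geometric weights also appear in that proof, and a geometric diagonal rescaling appears in the examples showing its tightness. Milo's proof factors the matrix, builds a sequence of weighted and regularized Gram matrices, follows their determinants through rank-one updates, and bounds each update by Cauchy--Schwarz in the associated pair of dual norms. Our proof replaces these four steps by one expansion.

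Hadamard's inequality was used in \cite[Lemma 2.1]{DPW} to bound the diagonal of a triangular matrix whose rows lie near a subspace, and expanding a perturbed determinant by columns is a standard device. Our contribution is the proof of Lemma \ref{lem:tri} that combines these with the rescaling, and the resulting proof of Theorem \ref{thm}.

\section{Conclusion}

DREEM stops quickly because a bounded matrix of low rank cannot contain a large submatrix that is nearly triangular with a large diagonal. One determinant proves this with the constants of the original theorem. Since Lemma \ref{lem:tri} does not mention MDPs, it may also shorten the analyses of other elimination algorithms based on low rank error matrices.

\appendix

\section{Proofs}

We use two textbook facts. \emph{Hadamard's inequality} states that the absolute value of a determinant is at most the product of the Euclidean lengths of its columns. \emph{Hoeffding's inequality} states that the average of $n$ independent variables in $[-2,2]$ differs from its mean by more than $\eta$ with probability at most $2e^{-n\eta^2/8}$.

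\subsection{Computing Empirical Misfit}
\label{app:misfit}

For a test function $f:\cS\times\cA\times\cS\to[-1,1]$, put
\[
z_{M,f}(s,a,s')=\EE_{\tilde s\sim P_M(\cdot|s,a)}[f(s,a,\tilde s)]-f(s,a,s')\in[-2,2].
\]
Under \eqref{eq:triple}, the mean of $z_{M,f}$ is at most $\cW(\pi,M,h)$. Equality holds for $f=f_{M,M^\star}$, where $f_{M,M'}(s,a,s')$ is the sign of $P_M(s'|s,a)-P_{M'}(s'|s,a)$. Let $\cF$ be any class of at most $2H|\Pi||\cM|^2$ test functions in which equality is attained for every $(\pi,M,h)$. The class in \cite{H}, made of one maximizer and its negative for each $(\pi,M,h)$, qualifies. So does $\{f_{M,M'}:M,M'\in\cM\}$, which can be formed without knowing $M^\star$. Given $n$ independent triples from \eqref{eq:triple}, the empirical misfit is
\[
\tW(\pi,M,h)=\max_{f\in\cF}\frac1n\sum_{i=1}^n z_{M,f}(s_i,a_i,s_i').
\]

\begin{techlemma}\label{lem:dev}
Fix $\pi$, $h$ and $\eta>0$. The probability that $|\tW(\pi,M,h)-\cW(\pi,M,h)|>\eta$ for some $M\in\cM$ is at most $2|\cM||\cF|e^{-n\eta^2/8}$.
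\end{techlemma}

\begin{proof}
Apply Hoeffding's inequality to each pair $(M,f)$. If every average is within $\eta$ of its mean, then the maximum over $f$ of the averages is within $\eta$ of the maximum of the means.
\end{proof}

\subsection{Main Results}
\label{app:main}

\begin{proof}[Proof of Lemma \ref{lem:sim}]
Let $e_h=\|P_M^{\pi,h}-P_{M^\star}^{\pi,h}\|$, so that $e_0=0$. Fix $h$ and write $p=P_M^{\pi,h-1}$ and $p^\star=P_{M^\star}^{\pi,h-1}$. For a rule $\nu(a|s)$ for choosing the next action, put
\[
N(\nu)=\sum_{s,a,s'}\nu(a|s)\,\big|p(s)P_M(s'|s,a)-p^\star(s)P_{M^\star}(s'|s,a)\big|.
\]
Then $N(U)=\cD(\pi,M,M^\star,h)$. The triangle inequality and $\pi(a|s)\le1$ give $e_h\le N(\pi)\le|\cA|N(U)$, which is the second claim. Adding and subtracting $p^\star(s)P_M(s'|s,a)$ gives
\begin{equation}\label{eq:step}
N(\nu)\le e_{h-1}+\EE_{s\sim p^\star,\,a\sim\nu}\big\|P_M(\cdot|s,a)-P_{M^\star}(\cdot|s,a)\big\|\le e_{h-1}+|\cA|\,\cW(\pi,M,h).
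\end{equation}
With $\nu=\pi$, induction yields $e_h\le|\cA|\sum_{k\le h}\cW(\pi,M,k)$. With $\nu=U$, the first claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ee}]
Suppose round $t$ explores. Since $\cD$ is an $L^1$ distance, the triangle inequality through $M^\star$ and Lemma \ref{lem:sim} give
\begin{equation}\label{eq:explore}
\frac{\epsilon}{|\cA|}<2\max_{M\in\cM_t}\sum_{h=1}^H\cD(\pi_t,M,M^\star,h)\le2H^2|\cA|\max_{M\in\cM_t,\,h\le H}\cW(\pi_t,M,h),
\end{equation}
as required. Suppose instead that it exploits. Subtracting $\frac12$ from the rewards leaves differences of values unchanged, and $|R^\star-\frac12|\le\frac12$. Since $\tilde M,M^\star\in\cM_t$, Lemma \ref{lem:sim} shows that every $\pi\in\Pi$ satisfies
\[
|\vit(\pi,\tilde M)-v_\pi|\le\frac12\sum_{h=1}^H\big\|P_{\tilde M}^{\pi,h}-P_{M^\star}^{\pi,h}\big\|\le\frac{|\cA|}2\,\vre(\pi,\cM_t)\le\frac\epsilon2.
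\]
Hence $v_{\hat\pi}\ge\vit(\hat\pi,\tilde M)-\frac\epsilon2\ge\vit(\pi^\star,\tilde M)-\frac\epsilon2\ge v_{\pi^\star}-\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tri}]
Let $\rho=\sqrt{1+1/d}$, so that $\sum_{k\ge1}\rho^{-2k}=d$ and $\rho^d\le\sqrt e$. The matrix $C_{ij}=\rho^{i-j}B_{ij}$ has the same rank and diagonal as $B$. Let $E$ be the part of $C$ strictly above the diagonal. By the geometric series, each column of $E$ has length at most $\sqrt d$, and each column of $C$ has length at most $K\rho^m\sqrt d$. Note that $K\rho^m\ge1$.

The matrix $C-E$ is triangular, so its determinant is $\prod_jB_{jj}$. By linearity in each column, this determinant is also a sum of $2^m$ determinants, in each of which every column is taken from $C$ or from $-E$. Those with more than $d$ columns from $C$ vanish. Applying Hadamard's inequality to the others,
\[
(6\sqrt d)^m\le\det(C-E)\le2^m(\sqrt d)^m(K\rho^m)^d\le(2\sqrt{ed})^mK^d.
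\]
Therefore $K^d\ge(3/\sqrt e)^m\ge(5/3)^m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Apply Technical Lemma \ref{lem:dev} with $\eta=\phi$ to each $h$ and each exploring round $t\le T$, conditionally on the earlier rounds. Since $T\ge2H$, the probability that any of these estimates is off by more than $\phi$ is at most
\[
2TH|\cM||\cF|\,e^{-n\phi^2/8}\le(T|\cM||\Pi|)^3e^{-n\phi^2/8}\le\delta.
\]
Assume that none is. Then $M^\star$, whose misfit is zero, survives each of these rounds. Moreover, any model $M$ that survives such a round $t$ has $\cW(\pi_t,M,h)\le2\phi$ for all $h$.

Suppose the first $\lfloor T\rfloor+1$ rounds all explore. Lemma \ref{lem:ee} gives each of them a model $M_t\in\cM_t$ and a step $h_t$ with $\cW(\pi_t,M_t,h_t)>12\sqrt d\,\phi$. Some $m>T/H$ of these rounds, $t_1<\dots<t_m$, share the same step $h$. Set
\[
B_{ij}=\frac{\cW(\pi_{t_i},M_{t_j},h)}{2\phi}.
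\]
This matrix is formed from rows and columns of $A_h/(2\phi)$, so its rank is at most $d$ and its entries lie in $[0,\beta/(2\phi)]$. Its diagonal entries exceed $6\sqrt d$. For $i<j$, the model $M_{t_j}$ survived round $t_i\le T$, so $B_{ij}\le1$. Lemma \ref{lem:tri} now gives $m\le T/H$, a contradiction.

The algorithm therefore exploits after at most $T$ exploring rounds, with $M^\star$ still among the survivors. By Lemma \ref{lem:ee}, $v_{\hat\pi}\ge v_{\pi^\star}-\epsilon$.
\end{proof}

\subsection{Extension to Counting Every Episode}
\label{app:episodes}

The proof of Theorem \ref{thm} is complete. We now show that $4n$ episodes per round suffice when every run from the initial state is charged. The proof above uses the test of round $t$ only at the step $h_t$. So, as in \cite{Jiang,Sun}, it is enough to locate such a step first and test only there. Assume $H,|\cA|\ge2$, since otherwise one episode supplies a triple \eqref{eq:triple} for every $h$. Take $\cF=\{f_{M,M'}\}$ and write $\kappa=12\sqrt d\,\phi$.

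Let $\cW'$ be the misfit with $a\sim\pi$ in place of $a\sim U$, so that $\cW'\le|\cA|\cW$. Technical Lemma \ref{lem:dev} also applies to $\cW'$, because $f_{M,M^\star}$ is a maximizer for any distribution of $(s,a)$. An exploring round proceeds as follows.
\begin{enumerate}
\item Run $\pi_t$ for $n$ episodes, obtaining estimates $\tW'$ of $\cW'$ at all steps, to accuracy $\phi$.
\item Draw $\lceil n/H\rceil$ triples \eqref{eq:triple} for each step, obtaining estimates $\widehat\cW$ of $\cW$ to accuracy $\sqrt H\phi$.
\item Choose $M_t\in\cM_t$ and $h_t\le H$ to maximize the score
\[
\max\Big\{\widehat\cW(\pi_t,M,h)-\sqrt H\phi,\ \big(\tW'(\pi_t,M,h)-\phi\big)/|\cA|\Big\}.
\]
\item Draw $n$ fresh triples at step $h_t$, and keep the models with $\tW(\pi_t,M,h_t)\le\phi$.
\end{enumerate}
This takes at most $3n+H\le4n$ episodes. Each round invokes Technical Lemma \ref{lem:dev} at most $3H$ times, each time with exponent at least $n\phi^2/8$. After replacing $\delta$ by $\delta/3$ in the choice of $n$, the same union bound shows that with probability at least $1-\delta$ all these accuracies, and accuracy $\phi$ in step 4, hold in every exploring round $t\le T$.

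Each score is then a lower bound on $\cW(\pi_t,M,h)$, so it remains to show that some score exceeds $\kappa$. Let $w$ and $w'$ be the maxima of $\cW(\pi_t,M,h)$ and $\cW'(\pi_t,M,h)$ over $M\in\cM_t$ and $h\le H$. If no score exceeds $\kappa$, then since $2\phi\le\kappa/6$,
\[
w\le\kappa+2\sqrt H\phi\le\tfrac13H|\cA|\kappa,\qquad w'\le|\cA|\kappa+2\phi\le\tfrac76|\cA|\kappa.
\]
The first inequality in \eqref{eq:step} gives $\cD(\pi_t,M,M^\star,h)\le w+(h-1)w'$ for $M\in\cM_t$. The first inequality in \eqref{eq:explore} then yields the contradiction
\[
2H^2|\cA|\kappa=\frac{\epsilon}{|\cA|}<2Hw+H^2w'\le\tfrac{11}6H^2|\cA|\kappa.
\]
Thus $\cW(\pi_t,M_t,h_t)>\kappa$. The proof of Theorem \ref{thm} now applies, using these pairs $(M_t,h_t)$ for $t\le T$ and the pair from Lemma \ref{lem:ee} for round $\lfloor T\rfloor+1$. It gives an $\epsilon$-optimal policy after at most $4nT$ episodes.

\end{document}
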